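# Minimax Edge Detection in Multiple Matrix-Variate Graphs of Bounded Degree from Arbitrarily Short Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short the recording sessions can be when edges are detected jointly in $m$ matrix-variate Gaussian graphical models on $q$ nodes. Each session has $N$ observations per node (trials times time points) and its own unknown spatial and temporal covariances. We assume eigenvalues bounded away from zero and infinity, an unknown shared graph of degree at most a fixed $d<q$, and edge signs that agree across sessions. Whenever $mN\ge e\log q$, the smallest session-averaged partial correlation at which all edges can be detected with familywise error control is of order

$$\sqrt{\frac{\log q}{mN}}\;\Big(\log\frac{mN}{\log q}\Big)^{(d-N)_+/4},$$

with constants depending only on $d$ and the eigenvalue bound. Thus the boundary $\sqrt{\log q/(mN)}$, which Liu et al. (2024) obtain under conditions forcing $N\gg d^2m$, holds as soon as $N\ge d$. Below $d$, each missing observation costs exactly the fourth root of a logarithm. For fixed $q$ and no sparsity, we also bound the rate for globally testing any edge set in terms of a vertex connectivity. That bound is sharp when the null graph is decomposable or $N=1$.

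**Keywords:** Gaussian graphical model; Multiple graphs; Minimax testing; Incidental parameters; Laguerre polynomials

## 1 Introduction

Multi-session neural recordings can be modelled by giving each session its own matrix-variate Gaussian distribution and letting the sessions share one sparse spatial graph. Liu, Bong, Ren, Smith and Kass (2024) built a simultaneous test for this model. It detects an edge whose partial correlation, averaged over $m$ sessions, exceeds a multiple of $\sqrt{\log q/(mN)}$. Their sparsity condition forces $N\gg d^2m$, so sessions must lengthen as more are collected.

Allowing for more heterogeneity pushes the other way. In their cross-area analysis, one task stage lasts 50 ms and is sampled at 200 Hz. Giving each trial its own covariance would produce about 14,000 groups with $N=10$. We ask how small $N$ can be before the boundary changes, and what replaces it.

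The existing inference theory concerns long sessions. Ren et al. (2015) treat a single graph, and Chen and Liu (2019) a single matrix-variate graph. For multiple graphs, Ren et al. (2019) prove that the separation rate for one edge is $(mN)^{-1/2}$, using a test that requires $N\gg d^2(m+\log q)^2/m$. The exact goodness-of-fit tests of Lin et al. (2023) can resample a node only when the sample size exceeds its degree.

With $N$ bounded, the session covariances are incidental parameters (Neyman and Scott, 1948). Panel regressions with random coefficients have been studied with more periods than coefficients (Chamberlain, 1992) and with equally many (Graham and Powell, 2012). Support recovery from fewer observations per task than the sparsity is possible for independent designs (Ramesh et al., 2021). It is also possible when the precision matrices are random perturbations of one matrix satisfying an incoherence condition (Zhang et al., 2021). To our knowledge, no minimax rate was known for $N<d$ when the session covariances vary freely.

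We find this rate for bounded degree, bounded eigenvalues and consistent signs. The main result is a lower bound for every $N<d$ (Theorem 2). It is matched by a procedure that needs neither the graph nor an estimate of any temporal covariance (Theorem 1). Theorem 3 shows how the exponent depends on the edge set being tested.

The exponent has a simple interpretation. One endpoint of an edge has up to $d-1$ other neighbours, and projection can remove only $N-1$ of them. The other $d-N$ are harmless when their projected values vanish. Gaussian smoothness makes a window of width $(\log m)^{-1/2}$ around that event usable, so a fraction $(\log m)^{-(d-N)/2}$ of the sessions is informative. The lower bound shows that no procedure extracts more.

Several ingredients are borrowed. Kernel weighting near a degenerate design appears in Honoré and Kyriazidou (2000), and the sinc kernel for very smooth densities in Davis (1977). Searches that compare two candidate neighbourhoods appear in Misra et al. (2020). Kim (2014) used orthogonal polynomials to obtain a logarithmic factor in a lower bound for normal mixtures.

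**Notations:** We write $[q]=\{1,\dots,q\}$ and $x_+=\max(x,0)$. For a data matrix $X$, $x_a$ is its $a$-th column and $X_S$ collects the columns in $S$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. With $e_a$ the standard basis vectors, $\Delta_{ab}=e_ae_b^\top+e_be_a^\top$. Positive constants $c,C$ may change from line to line.

## 2 Multiple Matrix-variate Gaussian Graphical Models

Session $l\in[m]$ consists of $n$ independent trials. Each is a centered $p\times q$ Gaussian matrix with temporal covariance $\Sigma^{(\mathcal T,l)}$ and spatial covariance $\Sigma^{(l)}$. Sessions are independent and $q\ge2$. Stacking the trials gives an $N\times q$ matrix, $N=np$, with

$$X^{(l)}\sim \mathrm{MN}(0,\Gamma^{(l)},\Sigma^{(l)}),\qquad \Gamma^{(l)}=I_n\otimes\Sigma^{(\mathcal T,l)}.$$

This means $\mathrm{Cov}(X^{(l)}_{ta},X^{(l)}_{t'b})=\Gamma^{(l)}_{tt'}\Sigma^{(l)}_{ab}$. Put

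$$\Omega^{(l)}=(\Sigma^{(l)})^{-1},\qquad \rho^{(l)}_{ij}=-\frac{\Omega^{(l)}_{ij}}{\sqrt{\Omega^{(l)}_{ii}\Omega^{(l)}_{jj}}},\qquad \bar\rho_{ij}=\frac1m\sum_{l=1}^m\rho^{(l)}_{ij}.$$

The shared graph $G$ contains $\{i,j\}$ if $\Omega^{(l)}_{ij}\ne0$ for some $l$. Node $i$ has neighbourhood $\mathcal N_i$ and degree $d_i$.

For a nonempty set $E$ of pairs of distinct nodes, we consider two radii over a given class of models.

- **Global testing.** $\delta_{\rm test}(E)$ is the infimum of the $\delta$ for which some test of $H_{0,E}:E\cap G=\emptyset$ against $\max_{f\in E}|\bar\rho_f|\ge\delta$ has worst-case error probabilities summing to at most $1/4$.
- **Simultaneous detection.** $\delta_{\rm edge}(E)$ is the infimum of the $\delta$ for which some estimator $\hat E$ satisfies $\{f\in E:|\bar\rho_f|\ge\delta\}\subseteq\hat E\subseteq G$ with probability at least $7/8$ under every model.

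Rejecting when $\hat E$ meets $E'$ shows that

$$\delta_{\rm test}(E')\le\delta_{\rm edge}(E)\qquad\text{for }E'\subseteq E.\tag{1}$$

Simultaneous confidence intervals for $(\bar\rho_f)_{f\in E}$, like those of Liu et al., also give a detection rule. If with probability $7/8$ they all cover and are shorter than $\delta$, then $\delta\ge\delta_{\rm edge}(E)$.

All our rates have the form

$$r(s,L)=\sqrt{\frac{L}{mN}}\,\Big(\log\frac{mN}{L}\Big)^{(s-N)_+/4},\qquad mN\ge eL .$$

This is nondecreasing in $s$, and $r(s,\gamma L)\ge\sqrt\gamma\,r(s,L)$ for $0<\gamma\le1$.

## 3 Inference Framework for Short Sessions

The procedures use the eigenvalue bound $\kappa$ of Assumption 1 and two constants $\epsilon,C_1$ supplied by Lemma 1.

### 3.1 Statistics for a cut

A *cut* is a triple $(A,S,B)$ of disjoint node sets with $A$ and $B$ nonempty. We look for dependence between $A$ and $B$ given $S$.

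Let $S_0$ consist of the first $\min(|S|,N-1)$ nodes of $S$. Put $R=S\setminus S_0$ and $N'=N-|S_0|$. As a measurable function of $X^{(l)}_{S_0}$, choose an $N\times N'$ matrix $O^{(l)}$ whose columns are orthonormal and orthogonal to those of $X^{(l)}_{S_0}$. Set

$$Z^{(l)}=O^{(l)\top}X^{(l)}_{A\cup B\cup R}.$$

For a row $z$ of this matrix and $(a,b)\in A\times B$, define

$$\phi_{ab}(z)=\frac{36\,z_az_b}{\epsilon^{|A|+|B|+4}}\prod_{v\in A\cup B}\Big(1-\frac{|z_v|}{\epsilon}\Big)_+\ \prod_{v\in R}\frac{\sin(\omega z_v)}{\pi z_v},\qquad \omega=2\kappa\sqrt{\log\frac{mN}{\log q}}.\tag{2}$$

Let $\hat T_{ab}$ be the average of $\phi_{ab}$ over all $mN'$ rows. Its threshold is $\lambda_S=C_1\,r(|S|+1,\log q)$.

The second product in (2) acts as a point mass at $z_R=0$. The first keeps the other pairs in $A\times B$ from contaminating $\hat T_{ab}$.

### 3.2 Simultaneous edge detection

**Algorithm 1.** For each node $i$, the candidates are the subsets of $[q]\setminus\{i\}$ of size at most $d$.

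1. For distinct candidates $H,H'$, compute the statistics of the cut $(\{i\},H\cap H',H\triangle H')$. Put $t(H,H')=\max_{b\in H\setminus H'}|\hat T_{ib}|$, with $\max\emptyset=0$.
2. Say that $H$ *beats* $H'$ if $t(H,H')>t(H',H)+2\lambda_{H\cap H'}$.
3. Node $i$ selects $j\neq i$ if $j$ lies in every unbeaten candidate.

Return the set $\hat G$ of pairs in which at least one node selects the other.

The algorithm examines at most $q^{2d+1}$ cuts. It conditions on the intersection of two candidates, which has at most $d-1$ nodes. Conditioning on their union would give a worse exponent.

### 3.3 Global test of an edge set

The *null graph* $G_E$ consists of all pairs outside $E$. For $f=\{i,j\}\in E$, let $S_f$ be a smallest node set separating $i$ from $j$ in $G_E$, and put

$$k(E)=\max_{f\in E}|S_f|.$$

Let $A_f$ be the component of $i$ in $G_E-S_f$, and $B_f=[q]\setminus(A_f\cup S_f)$. Compute $\hat T_f$ from the cut $(A_f,S_f,B_f)$. Reject $H_{0,E}$ if $|\hat T_f|>\lambda_{S_f}$ for some $f\in E$.

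## 4 Theoretical Properties

**Assumption 1.** For some $\kappa>1$, all eigenvalues of every $\Sigma^{(l)}$ and $\Sigma^{(\mathcal T,l)}$ lie in $[1/\kappa,\kappa]$, and $\operatorname{tr}\Sigma^{(\mathcal T,l)}=p$.

**Assumption 2.** The graph $G$ has maximum degree at most $d\ge1$.

**Assumption 3.** For each pair $f$, the numbers $\rho_f^{(1)},\dots,\rho_f^{(m)}$ are all nonnegative or all nonpositive.

Assumption 1 combines the eigenvalue and trace conditions of Liu et al. Assumption 3 is the sign condition behind their summed statistic, imposed on every edge. We need no decay of temporal dependence and no upper limit on $m$. Proofs are in Appendices A and B.

### 4.1 Upper bound for simultaneous detection

**Theorem 1.** *Suppose Assumptions 1–3 hold and $mN\ge e\log q$. With probability at least $1-q^{-4}$, Algorithm 1 returns a subset of $G$ containing every edge $\{i,j\}$ with*

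$$|\bar\rho_{ij}|\ge C(d,\kappa)\,r\big(\min(d_i,d_j),\log q\big).$$

The exponent adapts to the actual degrees of the two endpoints.

### 4.2 Lower bound

**Theorem 2.** *Consider the class given by Assumptions 1–3. Let $\nu\ge1$ be an integer, $0<L\le\log(e\nu)$ and $mN\ge eL$. Suppose that either*

*(a) $s=1$ and $|E|\ge\nu$; or*

*(b) $N<s\le d$, and there are $\nu$ disjoint sets of $s+1$ nodes, each containing exactly one pair of $E$.*

*Then $\delta_{\rm test}(E)\ge c(d,\kappa)\,r(s,L)$.*

*The bound persists under three further restrictions. All temporal covariances are the identity. Under the alternative, one pair of $E$ is an edge, with the same partial correlation in every session. Every other edge has positive partial correlations that vary by a factor of at most 3 across sessions.*

Part (a) follows from a standard second-moment argument. Part (b) is the new bound.

**Corollary 1.** *Consider the class given by Assumptions 1–3, with $q>d$ and $mN\ge e\log q$. Fix $\gamma\in(0,1)$. The following hold with constants depending only on $d,\kappa,\gamma$.*

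1. *If $E$ is the set of all pairs, or contains at least $q^\gamma$ disjoint pairs, then $\delta_{\rm edge}(E)\asymp r(d,\log q)$.*
2. *Let $E$ consist of the pairs between disjoint sets $A,B$ of size at least $q^\gamma$, and let at least $\max(q^\gamma,d)$ nodes lie outside $A\cup B$. Then $\delta_{\rm test}(E)\asymp r(d,\log q)$.*
3. *If $N\ge d$ and $|E|\ge q^\gamma$, both radii are of order $\sqrt{\log q/(mN)}$.*

**Remark 1.** Fix $N$ and let $m/\log q\to\infty$. In cases 1 and 2, the boundary $\sqrt{\log q/(mN)}$ is attainable if and only if $N\ge d$. Even one time point of one trial per session loses only the factor $\{\log(m/\log q)\}^{(d-1)/4}$. Case 3 confirms, for bounded degree, the conjecture of Liu et al. that $\sqrt{\log q}$ is unavoidable for edge sets of polynomial size.

**Remark 2.** Without Assumption 3, a modified rule still controls false edges and detects each edge of consistent sign at the rate $r(2d,\log q)$. See Appendix A.2. We do not know the exact exponent for that larger class.

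### 4.3 Edge sets without sparsity

A graph is *decomposable* if it has no chordless cycle of length four or more.

**Theorem 3.** *Consider the class given by Assumption 1, with Assumption 3 imposed only on the pairs in $E$. Let $mN\ge e\log q$. For every $E$, the test of Section 3.3 gives*

$$\delta_{\rm test}(E)\le C(q,\kappa)\,r\big(k(E)+1,\log q\big).$$

*If $G_E$ is decomposable, or if $N=1$, then also $\delta_{\rm test}(E)\ge c(q,\kappa)\,r(k(E)+1,\log q)$.*

## 5 Examples

For fixed $q$ and $N$, Theorem 3 gives the following exact orders as $m\to\infty$. The null graph is decomposable in the first four rows.

| Edge set $E$ | $k(E)$ | $\sqrt m\,\delta_{\rm test}(E)$ |
|---|---|---|
| One pair | $q-2$ | $(\log m)^{(q-1-N)_+/4}$ |
| All pairs between two areas that contain all nodes | $0$ | $1$ |
| All pairs between two areas, with $k$ nodes recorded elsewhere | $k$ | $(\log m)^{(k+1-N)_+/4}$ |
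| All pairs more than $b\le q-2$ sites apart on a linear probe | $b$ | $(\log m)^{(b+1-N)_+/4}$ |
| All non-adjacent pairs of a $10\times10$ grid, with $N=1$ | $4$ | $\log m$ |

A cross-area test therefore attains the parametric rate at every session length when only the two areas are modelled. Adjusting for $k$ further channels preserves that rate exactly when $N\ge k+1$.

## 6 Conclusion

Under bounded eigenvalues, bounded degree and consistent signs, $d$ observations per session are necessary and sufficient for the full gain from combining sessions in simultaneous edge detection. Shorter sessions lose an explicit power of a logarithm.

These results identify rates, and the procedures are not tuned for practice. Their constants grow quickly with $d$, and we make no claim for growing degree. The upper bounds concern detection rather than confidence intervals. We also leave open the exact exponent in Theorem 3 for non-decomposable null graphs with $2\le N\le k(E)$.

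## Appendix A: Proofs

### A.1 Preliminary lemmas

For a cut $(A,S,B)$ with union $V$, let $\Psi^{(l)}=(\Sigma^{(l)}_{VV})^{-1}$ be the marginal precision matrix. Put

$$\psi_{ab}=\frac1m\sum_l|\Psi^{(l)}_{ab}|,\qquad \psi=\max_{(a,b)\in A\times B}\psi_{ab}.$$

**Lemma 1.** *Given $D,K,\kappa$, there are constants $\epsilon,c_1,C_1>0$ with the following property. Suppose Assumption 1 holds, $mN\ge e\log q$, and the cut has $|V|\le D$. Then with probability at least $1-q^{-K}$, for all $(a,b)\in A\times B$:*

*(i) if $\psi_{ab}=0$, then $|\hat T_{ab}|\le c_1\psi/4+\lambda_S$;*

*(ii) if $\Psi^{(l)}_{ab}$ does not change sign with $l$, then $|\hat T_{ab}|\ge c_1\psi_{ab}-c_1\psi/4-\lambda_S$.*

The lower bounds rest on approximating one inner product by polynomials in others. Let $V$ be a node set containing $1$ and $2$. Let $F$ be a set of unordered pairs from $V$, with loops allowed, that excludes $\{1,1\}$, $\{1,2\}$ and $\{2,2\}$. For $X\in\mathbb R^{N\times V}$, write $W_{ab}=x_a^\top x_b$ and $W=(W_f)_{f\in F}$.

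We say that $F$ has *order* $u>0$ if there is a constant $C_0$ such that, for every integer $J\ge1$, some polynomial $P_J(W)=\sum_\alpha p_\alpha W^\alpha$ satisfies

$$\deg P_J\le C_0J,\qquad \sum_\alpha|p_\alpha|\,\alpha!\le e^{C_0J},\qquad \mathbb E_*\{W_{12}-P_J(W)\}^2\le C_0J^{-u/2}.\tag{3}$$

Under $\mathbb E_*$, the entries of $X$ are independent $N(0,2)$. Define

$$\Omega_{\theta,\delta}=I-\sum_{f\in F}\theta_f\Delta_f-\delta\Delta_{12}.$$

**Lemma 2.** *Suppose $F$ has order $u$. There are $\eta,\delta_0,C>0$, depending only on $|V|,N,u,C_0,\kappa$, such that for $\theta\in\Theta=[\eta,2\eta]^F$ and $0\le\delta\le\delta_0$,*

$$\|\Omega_{\theta,\delta}-I\|\le\min(1/4,\,1-1/\kappa).\tag{4}$$

*Moreover, for $0<\delta\le\delta_0$ there are priors $\pi_0,\pi_1$ on $\Theta$ for which the mixtures*

$$Q_0=\int \mathrm{MN}(0,I,\Omega_{\theta,0}^{-1})\,d\pi_0(\theta),\qquad Q_1=\int \mathrm{MN}(0,I,\Omega_{\theta,\delta}^{-1})\,d\pi_1(\theta)$$

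*satisfy $\chi^2(Q_1\|Q_0)\le C\delta^2\{\log(1/\delta)\}^{-u/2}$.*

**Lemma 3.** *(a) Let $V=\{1,2\}\cup S$ with $|S|=k\ge N$. The set $F$ of all pairs and loops meeting $S$ has order $k+1-N$.*

*(b) Let $N=1$. Take $k\ge1$ internally disjoint paths from $1$ to $2$, each with an interior node. The set $F$ of their edges and of the loops at their interior nodes has order $k$.*

*In both cases $C_0$ depends only on $|V|$.*

### A.2 Proof of Theorem 1

Use Lemma 1 with $D=2d+1$ and $K=d+6$. Apply it to every cut comparing a true neighbourhood $\mathcal N_i$ with another candidate $H$. There are at most $q^{d+1}$ such cuts, so all the conclusions hold with probability at least $1-q^{-4}$.

For such a cut, $V\supseteq\{i\}\cup\mathcal N_i$. Hence $\Omega^{(l)}_{iV^c}=0$, and the Schur complement formula gives $\Psi^{(l)}_{ib}=\Omega^{(l)}_{ib}$ for $b\in V$. These entries vanish for $b\in H\setminus\mathcal N_i$, and all have consistent signs. With $\lambda=\lambda_{H\cap\mathcal N_i}$, Lemma 1 gives

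$$t(H,\mathcal N_i)\le \tfrac14c_1\psi+\lambda,\qquad t(\mathcal N_i,H)\ge\tfrac34c_1\psi-\lambda .$$

These inequalities also hold when a set difference is empty. Therefore

$$t(\mathcal N_i,H)-t(H,\mathcal N_i)\ge \tfrac12c_1\psi-2\lambda.\tag{5}$$

By (5), no candidate beats $\mathcal N_i$. So node $i$ selects only true neighbours.

Now let $j\in\mathcal N_i$, and let $H$ be any candidate omitting $j$. Then $|H\cap\mathcal N_i|\le d_i-1$, so $\lambda\le C_1r(d_i,\log q)$. The diagonal entries of $\Omega^{(l)}$ are at least $1/\kappa$, so $\psi\ge|\bar\rho_{ij}|/\kappa$. If

$$|\bar\rho_{ij}|>8\kappa C_1c_1^{-1}\,r(d_i,\log q),$$

then (5) shows that $\mathcal N_i$ beats every such $H$, and $i$ selects $j$. The same argument applies at $j$. ∎

For Remark 2, declare $\{i,j\}$, $i<j$, an edge if some candidate $H\ni j$ at node $i$ has the following property. For every candidate $H'\not\ni j$, the cut $(\{i\},S,\{j\})$ with $S=(H\cup H')\setminus\{j\}$ gives $|\hat T_{ij}|>\lambda_S$.

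Apply Lemma 1 to the at most $q^{d+2}$ cuts in which $H$ or $H'$ equals $\mathcal N_i$. For a non-edge, $H'=\mathcal N_i$ and part (i) prevent a declaration. For an edge of consistent sign, take $H=\mathcal N_i$ and use part (ii) with $|S|\le2d-1$.

### A.3 Proof of Theorem 2

Let $\Lambda=\log(mN/L)\ge1$ and $u=(s-N)_+$. Put

$$\delta=c_0\,r(s,L)=c_0e^{-\Lambda/2}\Lambda^{u/4}.$$

For any prescribed $\delta_0\in(0,1)$, a small enough $c_0$ ensures $\delta\le\delta_0e^{-\Lambda/4}$.

In each case we construct a mixture $\mathbb P_0$ of null models and mixtures $\mathbb P_1,\dots,\mathbb P_\nu$ of alternatives at distance $\delta$. Their likelihood ratios will be uncorrelated under $\mathbb P_0$, with second moments at most $e^{L/2}$. It follows that

$$\chi^2\Big(\frac1\nu\sum_{t=1}^\nu\mathbb P_t\,\Big\|\,\mathbb P_0\Big)\le\frac{\sqrt{e\nu}-1}{\nu}<1.$$

The total variation distance is then at most $1/2$, so every test has error probabilities summing to at least $1/2$. All temporal covariances below are the identity.

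*Case (a).* Under $\mathbb P_0$, every $\Sigma^{(l)}$ is $I$. Under $\mathbb P_t$, every $\Sigma^{(l)}$ is $I+\delta\Delta_{f_t}$, for distinct pairs $f_t\in E$. The partial correlation at $f_t$ is $\delta$, and Assumptions 1–3 hold for small $\delta_0$.

Each column keeps its standard normal marginal law. Hence the likelihood ratios are uncorrelated, even when two pairs share a node. Their second moment is $(1-\delta^2)^{-mN}\le e^{2c_0^2L}\le e^{L/2}$.

*Case (b).* In each of the $\nu$ sets, label the pair from $E$ as $\{1,2\}$. Apply Lemmas 3(a) and 2 with $k=s-1$, so the order is $u=s-N$.

Under $\mathbb P_0$, the columns in each set have law $Q_0$, independently over sets and sessions. All other entries are independent standard normal. Under $\mathbb P_t$, replace $Q_0$ by $Q_1$ in the $t$-th set in every session.

These models have degree at most $s$, and (4) gives Assumption 1. Since $\Omega_{11}=\Omega_{22}=1$, the tested partial correlation equals $0$ or $\delta$ exactly. All diagonal entries lie in $[3/4,1]$, so the partial correlation of every other edge lies in $[\eta,8\eta/3]$. No such edge belongs to $E$.

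The likelihood ratios are independent. Using $\log(1/\delta)\ge\Lambda/4$, their second moment is

$$\{1+\chi^2(Q_1\|Q_0)\}^m\le\exp\{Cm\delta^2\Lambda^{-u/2}\}\le e^{Cc_0^2L}\le e^{L/2}$$

for small $c_0$. ∎

### A.4 Proof of Corollary 1

Theorem 1 and (1) give all the upper bounds. If $N\ge d$, every lower bound follows from Theorem 2(a) and (1), with $L=\gamma\log q$ or, for the set of all pairs, $L=\log q$.

Let $N<d$. In case 1, choose $\nu\ge\max\{1,q^\gamma/(2d+2)\}$ disjoint pairs $E'\subseteq E$ with $\nu(d+1)\le q$. Complete each pair with $d-1$ unused nodes. In case 2, form at least that many disjoint sets, each using one node of $A$, one of $B$ and $d-1$ outside nodes.

In both cases $\log(e\nu)\ge c\log q$ for some $c=c(d,\gamma)\le1$. Apply Theorem 2(b) with $s=d$ and $L=c\log q$, to $E'$ in case 1 and to $E$ in case 2. In case 1, finish with (1). ∎

### A.5 Proof of Theorem 3

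*Upper bound.* Use Lemma 1 with $D=q$ and $K=6$ for all the cuts $(A_f,S_f,B_f)$. Here $\Psi^{(l)}=\Omega^{(l)}$, and every pair between $A_f$ and $B_f$ lies in $E$. The conclusions hold together with probability at least $15/16$.

Under the null, $\psi=0$ for every cut, so the test accepts. Under the alternative, choose $f\in E$ maximizing $\psi_f$. For its cut, $\psi=\psi_f\ge\delta/\kappa$, so

$$|\hat T_f|\ge \frac{3c_1\delta}{4\kappa}-\lambda_{S_f}.$$

The test rejects once $\delta\ge C\,r(k(E)+1,\log q)$.

*Lower bound.* Take $\nu=1$, $L=\min(1,\log q)$ and $d=q-1$ in Theorem 2. If $N>k(E)$, part (a) suffices. Assume $N\le k(E)$, and let $f=\{i,j\}$ attain $k(E)$.

If $N=1$, Menger's theorem gives $k(E)$ internally disjoint paths from $i$ to $j$ in $G_E$. Repeat case (b) of Appendix A.3, using Lemma 3(b) in place of Lemma 3(a).

Suppose instead that $G_E$ is decomposable. Then the minimal separator $S=S_f$ is a clique (Dirac, 1961). By minimality, every node of $S$ has a neighbour in the component $A_f$. We claim that some node of $A_f$ is adjacent to all of $S$.

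Choose $v_0\in A_f$ with the most neighbours in $S$, and suppose it misses $w\in S$. Take a shortest path $v_0,\dots,v_t$ within $A_f$ to a neighbour of $w$. Suppose some $w'\in S$ is adjacent to $v_0$ but not to $v_t$, and let $v_h$ be its last neighbour on the path. Then $w',v_h,\dots,v_t,w$ is a chordless cycle of length at least four, which is impossible. So $v_t$ has more neighbours in $S$ than $v_0$, a contradiction.

The same claim holds for the component of $j$. The two resulting nodes, together with $S$, form a set of $k(E)+2$ nodes containing exactly one pair of $E$. Apply Theorem 2(b) with $s=k(E)+1$. ∎

## Appendix B: Proof of the Lemmas

### B.1 Proof of Lemma 1

Put $\Lambda=\log(mN/\log q)$, $U=V\setminus S_0$ and $u=|R|=(|S|+1-N)_+$. We condition on all the $X^{(l)}_{S_0}$. Every bound below is uniform in their values.

*Law of the projected data.* By the Kronecker structure, the population residual from regressing $X_U$ on $X_{S_0}$ is independent of $X_{S_0}$. Its law is $\mathrm{MN}(0,\Gamma,(\Psi_{UU})^{-1})$. Multiplication by $O^\top$ removes the regression term, so

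$$Z\sim\mathrm{MN}\big(0,\,O^\top\Gamma O,\,(\Psi_{UU})^{-1}\big).$$

Thus each row $z$ has law $N(0,\tau(\Psi_{UU})^{-1})$ for some $\tau\in[1/\kappa,\kappa]$. Write its density as $g(y,x)$, where $y=z_{A\cup B}$ and $x=z_R$.

*The sinc factors.* Given $y$, the vector $x$ is Gaussian with covariance at least $\kappa^{-2}I$. Its characteristic function is therefore bounded in modulus by $e^{-|\xi|^2/(2\kappa^2)}$. Also,

$$\frac{\sin(\omega t)}{\pi t}=\frac1{2\pi}\int_{-\omega}^{\omega}e^{i\xi t}\,d\xi.$$

The marginal density of $y$ is bounded, so Fourier inversion gives

$$\Big|\int\prod_{v\in R}\frac{\sin(\omega x_v)}{\pi x_v}\,g(y,x)\,dx-g(y,0)\Big|\le Ce^{-\omega^2/(4\kappa^2)}=Ce^{-\Lambda}.\tag{6}$$

This step is unnecessary when $R$ is empty.

*The mean.* Let $\epsilon\le1$ and $\chi(y)=\prod_v(1-|y_v|/\epsilon)_+$. We have

$$g(y,0)=g(0,0)\exp\Big(-\frac{y_A^\top\Psi_{AA}y_A+y_B^\top\Psi_{BB}y_B}{2\tau}\Big)\exp\Big(-\frac{y_A^\top\Psi_{AB}y_B}{\tau}\Big).$$

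The function $y_ay_b\chi(y)$ is odd in $y_B$. When integrating against it, we may replace the last exponential by $-\sinh(y_A^\top\Psi_{AB}y_B/\tau)$.

On the support of $\chi$, the first exponential is $1+O(\epsilon^2)$. The hyperbolic sine is its argument times $1+O(\epsilon^2)$. For $a'\in A$ and $b'\in B$,

$$\int\chi=\epsilon^{|A|+|B|},\qquad\int y_ay_by_{a'}y_{b'}\,\chi(y)\,dy=\mathbf 1\{a'=a,\,b'=b\}\,\frac{\epsilon^{|A|+|B|+4}}{36}.$$

Combining these facts with (6) gives

$$\big|\mathbb E\phi_{ab}(z)+w\Psi_{ab}\big|\le C\epsilon^2\sum_{A\times B}|\Psi_{a'b'}|+C_\epsilon e^{-\Lambda},\qquad w=\frac{g(0,0)}{\tau}\ge c_1.$$

Here $c_1$ and $C$ depend only on $D$ and $\kappa$. Fix $\epsilon$ with $CD^2\epsilon^2\le c_1/4$. Averaging over rows and sessions yields weights $w_l\ge c_1$ with

$$\Big|\mathbb E\hat T_{ab}+\frac1m\sum_lw_l\Psi^{(l)}_{ab}\Big|\le\frac{c_1\psi}{4}+Ce^{-\Lambda}.\tag{7}$$

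*Fluctuations.* We use the Gaussian concentration and Bernstein inequalities (Boucheron et al., 2013, Theorems 5.6 and 2.10).

If $u=0$, then $\phi_{ab}$ is $C$-Lipschitz. So $\hat T_{ab}$ is a $C/\sqrt{mN'}$-Lipschitz function of a Gaussian vector whose covariance has norm at most $\kappa^2$. Also $N'=N-|S|\ge N/D$. Gaussian concentration bounds the deviation from the mean by $C\sqrt{\log q/(mN)}$, except with probability $q^{-K}/D^2$.

If $u>0$, then $N\le D$ and $N'=1$, so the $m$ summands are independent. The sinc kernel has both supremum and squared $L^2$ norm equal to $\omega/\pi$, and $z_R$ has bounded density. Hence $|\phi_{ab}|\le C\omega^u$ and $\mathbb E\phi_{ab}^2\le C\omega^u$. With the same exceptional probability, Bernstein's inequality bounds the deviation by

$$C\Big(\sqrt{\frac{\omega^u\log q}{m}}+\frac{\omega^u\log q}{m}\Big)\le Ce^{-\Lambda/2}\Lambda^{u/4}.$$

The last step uses $\omega^u\log q/m\le C\Lambda^{u/2}e^{-\Lambda}\le C$.

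In both cases, the deviation plus the last term of (7) is at most $\lambda_S$ for large $C_1$. A union bound over $A\times B$ proves (i) and (ii). ∎

### B.2 Proof of Lemma 2

Choose $\eta\le1$ and $\delta_0\le1/16$ small enough for (4). Let $\varphi$ be the standard normal density on $\mathbb R^{N\times V}$. The density of $\mathrm{MN}(0,I,\Omega_{\theta,\delta}^{-1})$ is

$$\det(\Omega_{\theta,\delta})^{N/2}\,\varphi(X)\,e^{\langle\theta,W\rangle+\delta W_{12}}.$$

The idea is to imitate the factor $e^{\delta W_{12}}$ under the null by differentiating the prior.

*The priors.* Let $g_0\ge1$ be the uniform density on $\Theta$. Let $g_J$ be the probability density on $\Theta$ proportional to

$$\prod_{f\in F}\{(\theta_f-\eta)(2\eta-\theta_f)\}^{\lceil C_0J\rceil}.$$

Its normalizing integral is at least $e^{-CJ}$. So, as a polynomial, $g_J$ is bounded by $e^{CJ}$ on each unit polydisc centered in $\Theta$. Cauchy's estimate gives $|\partial^\alpha g_J|\le\alpha!\,e^{CJ}$ on $\Theta$. By (3), the function $v=P_J(-\partial)g_J$ satisfies $|v|\le e^{C_2J}$ for some $C_2$.

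For $h\in\{0,J\}$, write $\ell_h=\int_\Theta g_h(\theta)e^{\langle\theta,W\rangle}d\theta$. Since $g_J$ vanishes to order at least $\deg P_J$ on the faces of $\Theta$, integration by parts gives

$$\int_\Theta v(\theta)e^{\langle\theta,W\rangle}d\theta=P_J(W)\,\ell_J.\tag{8}$$

Take $J=\lfloor\log(1/\delta)/(4C_2)\rfloor$, decreasing $\delta_0$ so that $J\ge1$. Put $g=g_J+\sqrt\delta\,g_0$. Then $\delta|v|\le\delta^{3/4}\le g/2$. We can therefore define probability measures by

$$d\pi_1\propto g\,\det(\Omega_{\theta,\delta})^{-N/2}d\theta,\qquad d\pi_0\propto(g+\delta v)\det(\Omega_{\theta,0})^{-N/2}d\theta.$$

By (8), the densities of $Q_1$ and $Q_0$ are $M_1/Z_1$ and $M_0/Z_0$, where

$$M_1=\varphi\,e^{\delta W_{12}}(\ell_J+\sqrt\delta\,\ell_0),\qquad M_0=\varphi\,\{(1+\delta P_J)\ell_J+\sqrt\delta\,\ell_0\}.$$

The normalizing constants $Z_0,Z_1$ lie in $[c,C]$ by (4). Also $M_0\ge\varphi(\ell_J+\sqrt\delta\,\ell_0)/2$, because $g+\delta v\ge g/2$.

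*The divergence.* A variance is at most the second moment about any point, so

$$\chi^2(Q_1\|Q_0)=\frac{Z_0^2}{Z_1^2}\operatorname{Var}_{Q_0}\Big(\frac{M_1}{M_0}\Big)\le C\int\frac{(M_1-M_0)^2}{M_0}.$$

Use the inequality $(ax+by)^2/(a+b)\le ax^2+by^2$, valid for $a,b>0$. It bounds the right side by

$$C\int\varphi\,\ell_J\,(e^{\delta W_{12}}-1-\delta P_J)^2+C\sqrt\delta\int\varphi\,\ell_0\,(e^{\delta W_{12}}-1)^2.$$

By (4), $\ell_0,\ell_J\le e^{\|X\|_F^2/8}$. So $\varphi\ell_0$ and $\varphi\ell_J$ are at most a constant times the density under $\mathbb E_*$. Since $|W_{12}|\le\|X\|_F^2/2$ and $\delta\le1/16$, Taylor's theorem gives

$$\mathbb E_*(e^{\delta W_{12}}-1-\delta W_{12})^2\le C\delta^4,\qquad \mathbb E_*(e^{\delta W_{12}}-1)^2\le C\delta^2.$$

With the last bound in (3), we obtain

$$\chi^2(Q_1\|Q_0)\le C\big(\delta^2J^{-u/2}+\delta^4+\delta^{5/2}\big)\le C\delta^2\{\log(1/\delta)\}^{-u/2}.\qquad∎$$

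### B.3 Proof of Lemma 3

For $\beta>-1$, the Laguerre polynomials $\mathcal L_j^{(\beta)}$ are orthogonal for the weight $t^\beta e^{-t}$ on $(0,\infty)$. Their squared norms are $\Gamma(\beta+1)\binom{j+\beta}{j}$, and $\sum_{j\le J}\mathcal L^{(\beta)}_j=\mathcal L_J^{(\beta+1)}$ (Szegő, 1975, Section 5.1). Define

$$K(t)=\frac{\mathcal L_J^{(\beta+1)}(t/8)}{\mathcal L_J^{(\beta+1)}(0)}=\sum_{j=0}^Jb_jt^j,\qquad b_j=\binom Jj\frac{(-1/8)^j}{(\beta+2)(\beta+3)\cdots(\beta+j+1)}.$$

Then $b_0=1$ and $|b_j|\le\binom Jj/j!$. Since $\mathcal L_J^{(\beta+1)}(0)=\binom{J+\beta+1}{J}=\sum_{j\le J}\binom{j+\beta}{j}$, orthogonality gives

$$\int_0^\infty K(t)^2t^\beta e^{-t/8}dt=\frac{8^{\beta+1}\Gamma(\beta+1)}{\binom{J+\beta+1}{J}}\le CJ^{-(\beta+1)}.\tag{9}$$

*Part (a).* Take $\beta=(k-N-1)/2$ and $Y=X_SX_S^\top$. Set

$$P_J=x_1^\top\{I-K(Y)\}x_2=-\sum_{j=1}^Jb_j\,W_{1S}W_{SS}^{\,j-1}W_{S2}.$$

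This is a polynomial in the inner products indexed by $F$. Its $j$-th term is a sum of $k^j$ monomials of degree $j+1$. Hence

$$\sum_\alpha|p_\alpha|\,\alpha!\le\sum_{j=1}^J\binom Jj\frac{k^j(j+1)!}{j!}\le(J+1)(k+1)^J.$$

Under $\mathbb E_*$, the matrix $Y$ is Wishart with $k\ge N$ degrees of freedom. Its unordered eigenvalues have joint density proportional to

$$\prod_{h=1}^Nt_h^\beta e^{-t_h/4}\prod_{h<h'}|t_h-t_{h'}|$$

(Muirhead, 1982, Section 3.2). Since $|t_h-t_{h'}|\le(1+t_h)(1+t_{h'})$, each marginal density is at most $Ct^\beta e^{-t/8}$. By (9),

$$\mathbb E_*(W_{12}-P_J)^2=4\,\mathbb E_*\operatorname{tr}K(Y)^2\le CJ^{-(k+1-N)/2}.$$

*Part (b).* Take $\beta=-1/2$. By (9), $\mathbb E_*K(x_v^2)^2\le CJ^{-1/2}$. Let $V_h$ be the set of interior nodes of the $h$-th path, and put

$$\Pi_h=\prod_{v\in V_h}\{1-K(x_v^2)\},\qquad P_J=x_1x_2\Big\{1-\prod_{h=1}^k(1-\Pi_h)\Big\}.$$

Every monomial of $P_J$ is divisible by $x_1x_2\prod_{v\in V_h}x_v^2$ for some $h$. That expression is the product of the $W_f$ along the $h$-th path. The quotient is a monomial in the loop variables $W_{vv}$.

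So $P_J$ is a polynomial in $W$ of degree at most $CJ$, in which each edge variable has exponent at most one. Since $\sum_j|b_j|\,j!\le2^J$, we get $\sum_\alpha|p_\alpha|\,\alpha!\le2^{k+J|V|}$.

Finally, $1-\Pi_h$ is a signed sum of nonempty products of the independent variables $K(x_v^2)$. Hence $\mathbb E_*(1-\Pi_h)^2\le CJ^{-1/2}$. The sets $V_h$ are disjoint, so

$$\mathbb E_*(W_{12}-P_J)^2=4\prod_{h=1}^k\mathbb E_*(1-\Pi_h)^2\le CJ^{-k/2}.\qquad∎$$
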